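# The cost of escaping unknown discontinuous regions depends on the shape of the margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The DiscoMads algorithm of Audet, Batailly and Kojtych seeks a solution separated from unknown discontinuities by a safety margin. Its analysis is asymptotic. This work bounds the number of evaluations needed to stop with a guarantee at accuracy $\epsilon$. The objective is known and smooth. The blackbox jumps across the boundary of an unknown closed set in $\mathbb R^n$, which has a bounded complement and is a union of balls of known radius.

For spherical margins and $n\ge3$, a single set forces $\Omega(\epsilon^{-(n-2)/2})$ evaluations for every radius in an interval and an open set of linear objectives. An algorithm attains this order on every set, on average over the radius and the linear objective. Scaling the variables does not remove the obstacle. For $n\ge5$, a single set forces $\Omega(\epsilon^{-\lfloor (n-3)/2\rfloor/4})$ evaluations for all diagonal scalings in a prescribed compact range, again for an open set of linear objectives. General linear changes of variables do remove it. On every set, for almost every ellipsoidal margin and linear term of the objective, the same algorithm stops after $O(\log(1/\epsilon))$ evaluations, with an instance-dependent constant.

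**Keywords:** blackbox optimization, discontinuous functions, evaluation complexity, lower bounds, generic nondegeneracy

## 1 Introduction

### Motivation

A design located next to a jump of a simulation may fail under a small change of its variables. Audet, Batailly and Kojtych [2] therefore require the solution to lie outside a margin around the discontinuities. Their algorithm, DiscoMads, samples around the incumbent and excludes a ball around each point that reveals a jump. Its guarantees concern limits, and in several of their experiments the returned point is still inside the margin.

Several remedies are put forward in [2]: tuning the exclusion radius, using scaled detection regions, refining the revealing mechanism and adding a stopping rule. The present work studies how much these remedies can achieve. The answer depends on which shapes the margin is allowed to take.

### Literature review

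The revealing poll of [2] was developed further in [3] and generalized to a covering step in [6]. These works give asymptotic guarantees. Discovering an infinite constraint progressively goes back at least to Blankenship and Falk [5]. For a blackbox returning labels, Rahmati *et al.* [15] obtain linear convergence to the nearest boundary point under a curvature bound, for a fixed center and without a stopping certificate.

Some ingredients below are classical. Lower bounds are obtained by hiding a perturbation from the algorithm, as in [14]. Evaluations are counted scale by scale, as in certified Lipschitz optimization [4]. The worst-case exponent $(n-1)/2$ is familiar from the approximation of convex bodies [10] and serves only as a baseline.

The logarithmic bound requires the optimal margin to touch the unsafe set at finitely many nondegenerate points, as in the reduction approach to semi-infinite programming [12]. The closest genericity theorem is due to Arnal, Cohen-Steiner and Divol [1]. They prove analogous properties at critical points of the distance to a $C^2$ submanifold, after an infinite-dimensional perturbation of that submanifold. Finite-dimensional perturbations give strict complementarity for lower-$C^2$ functions [9], and stronger conclusions for semi-algebraic data [8]. Cortild and Cartis [7] study complexity under random quadratic perturbations of the objective. In Theorem 4.8 below, the unsafe set is fixed and has no regularity at all, and only a matrix and a vector vary. To the best of the author's knowledge, that theorem and the last three rows of Table 1.1 are new.

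### Modeling

Let $n\ge2$, and let $U\subsetneq\mathbb R^n$ be an unknown unsafe set with boundary $\Gamma$. The open ball of radius $r$ centered at $x$ is denoted $B_r(x)$.

**Assumption 1.1.** The set $U$ belongs to the class $\mathcal U(\rho,R)$ of closed sets that contain $\mathbb R^n\setminus B_R(0)$ and are unions of closed balls of radius $\rho$.

**Assumption 1.2.** The objective $f(x)=f_0(x)-v\cdot x$ is known, and $f_0\in C^2(\mathbb R^n)$.

The safe region may be nonconvex, disconnected and nonsmooth. The objective is known and linear in the truss and blade problems of [2].

An evaluation at $y$ tells whether $y\in U$. This idealizes the treatment of hidden constraints in [2, section 5.3]. In the notation of that paper, take $X=\mathbb R^n$ and one revealing constraint, equal to a constant larger than $\tau r_{\rm d}$ on $U$ and to zero elsewhere. The ideal feasible region is then $\{x:\operatorname{dist}(x,U)\ge r\}$, with $r=r_{\rm d}+r_{\rm e}$.

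If distances are measured after a linear change of variables, the problem becomes
$$
f^*=\min_{x\in\hat\Omega}f(x),\qquad \hat\Omega=\{x:\operatorname{dist}_Q(x,U)\ge1\}.\tag{1.1}
$$
Here $Q$ is positive definite, $\|w\|_Q^2=w^\top Qw$, and $f^*=\infty$ if $\hat\Omega=\emptyset$. The margin of [2] corresponds to $Q=I/r^2$, and a scaling of the variables to a diagonal $Q$.

**Definition 1.3** (Valid algorithm). *Let $0<\epsilon\le1/4$. A point $x$ is an $\epsilon$-solution if $\operatorname{dist}_Q(x,U)\ge1-\epsilon$ and $f(x)\le f^*+\epsilon$. An algorithm, possibly adaptive and randomized, receives $f,Q,\rho,R,\epsilon$. It is valid if, for every $U\in\mathcal U(\rho,R)$, with probability at least $2/3$ it returns an $\epsilon$-solution or correctly reports infeasibility.*

Only evaluations are counted, and constants may depend on $n$. The lower bounds in Table 1.1 apply to every valid algorithm, including any valid variant of DiscoMads. One deterministic algorithm attains all the upper bounds.

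**Table 1.1.** Order of the number of evaluations under Assumptions 1.1 and 1.2.

| margin | lower bound | upper bound |
|---|---|---|
| prescribed | $\epsilon^{-(n-1)/2}$ on some set (Theorem 5.3) | same order on every set (Theorem 4.4) |
| spherical, $r\in[1,2]$, $f$ linear, $n\ge3$ | $\epsilon^{-(n-2)/2}$ on one set, for all $r$ and an open set of $v$ (Theorem 5.3) | same order on every set, on average over $r$ and $v$ (Theorem 4.5) |
| diagonal $Q$ in a compact range, $f$ linear, $n\ge5$ | $\epsilon^{-\lfloor(n-3)/2\rfloor/4}$ on one set, for all such $Q$ and an open set of $v$ (Theorem 5.4) | first row |
| almost every $(Q,v)$ | $\log(1/\epsilon)$ if $U\in\mathcal U(2\rho,R)$ and the margin is active at the solution (Theorem 5.5) | $\log(1/\epsilon)$ on every set, with an instance-dependent constant (Theorem 4.10) |

Section 2 gives definitions and tools. The algorithm is described in section 3 and analyzed in section 4. The lower bounds are proved in section 5, and section 6 lists limitations.

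## 2 Nondegenerate solutions

### 2.1 Contacts

For $x^*\in\hat\Omega$, let $q(y)=\|y-x^*\|_Q^2-1$. The points of $Z=\{y\in\Gamma:q(y)=0\}$ are the *contacts*.

**Definition 2.1** (Nondegenerate solution). *The point $x^*$ is nondegenerate if, for some $\gamma>0$:*

- *(N1) $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ on $\hat\Omega$;*
- *(N2) $Z=\{y_1,\dots,y_k\}$ with $0\le k\le n$, the vectors $y_j-x^*$ are linearly independent, and $-\nabla f(x^*)=\sum_j\lambda_jQ(y_j-x^*)$ with all $\lambda_j>0$;*
- *(N3) if $Z\ne\emptyset$, then $q(y)\ge\gamma\operatorname{dist}(y,Z)^2$ on $\Gamma$.*

### 2.2 Classical tools

- **(T1)** Let $\Pi$ be the projection onto a closed convex cone $\mathcal P$ of a Euclidean space. Each $\zeta$ is uniquely $q-m$ with $q\in\mathcal P$, $m$ in the dual cone and $\langle q,m\rangle=0$, and then $q=\Pi(\zeta)$ [13]. Both $q$ and $m$ are 1-Lipschitz in $\zeta$. Since $\Pi=\nabla\frac12\|\Pi\|^2$, its derivative is symmetric wherever it exists.
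- **(T2)** A locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$ is differentiable almost everywhere and sends null sets to null sets. The set where it has no invertible derivative has a null image [11, 3.1.6 and 3.2.3].
- **(T3)** Let $E\subseteq\mathbb R^N$ be measurable with positive measure, and let $G:E\to\mathbb R^M$ be pointwise Lipschitz, that is, $\limsup_{E\ni\zeta'\to\zeta}\|G(\zeta')-G(\zeta)\|/\|\zeta'-\zeta\|<\infty$ for each $\zeta\in E$. Then $G$ agrees with a $C^1$ map on a subset of positive measure [11, 3.1.16].
- **(T4)** A finite convex function has a second-order expansion almost everywhere [16, Theorem 13.51].

The notation $A\lesssim B$ means $A\le CB$ for a constant $C$. Constants depend only on $n,\rho,R$ in section 3 and subsections 4.1 and 4.2. Afterwards they may depend on the instance.

## 3 Algorithmic approach

The algorithm is stated for $Q=I/r^2$ with $r\in[1,2]$, and for $\rho\le1$. A general $Q$ reduces to $r=1$ through $y\mapsto Q^{1/2}y$, since an ellipsoid of known shape is a union of balls of known radius.

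### 3.1 Mechanisms for revealing and certifying

As in DiscoMads, the incumbent $x$ avoids balls around the unsafe points found so far. The safe points are used as well, because they limit the positions where an unsafe ball could hide. The auxiliary problems below are solved exactly and need no evaluation.

> **Lens bisection**
>
> - **initialization:** take a cubic grid such that every point of $\mathbb R^n$ is at distance less than $\rho/4$ from it, and evaluate its points in $B_R(0)$. Let $S$ be the set of safe points found. Let $P$ be the set of unsafe points found, together with $\mathbb R^n\setminus B_R(0)$.
> - **exclusion:** choose $x$ minimizing $f$ subject to $\operatorname{dist}(x,P)\ge r$. If there is no such point, report infeasibility.
> - **certification:** choose $z$ nearest to $x$ subject to $\operatorname{dist}(z,S)\ge\rho$. Set $\eta=r+\rho-\|z-x\|$. If $\eta\le\epsilon$, return $x$.
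> - **revelation:** set $u=\frac{z-x}{\|z-x\|}$, $a=x+\frac r2u$ and $\sigma=\min\{\frac\rho2,\operatorname{dist}(a,P)-\frac r2\}$. Evaluate $y=x+(r+\frac{\sigma-\eta}2)u$, add it to $S$ or $P$, and go back to exclusion.

### 3.2 Properties of an iteration

The lens $B_\rho(z)\cap B_{r/2+\sigma}(a)$ contains no evaluated point. Its thickness along $u$ is $\bar h=\eta+\sigma$, and $y$ is the midpoint of its axis.

**Property 3.1.**

*(i) $f(x)\le f^*$ and $\operatorname{dist}(x,U)\ge r-\eta$. Every output is correct.*

*(ii) $\eta\le\rho/2$. In a revelation step, $\epsilon<\bar h\le\rho$.*

*(iii) Every point $y'$ evaluated before $y$ satisfies $\|y'-y\|\ge\bar h/2$ and*
$$
|u\cdot(y'-y)|+\|y'-y\|^2\gtrsim\bar h.\tag{3.1}
$$

*Proof.* *i)* The inclusion $P\subseteq U$ gives $f(x)\le f^*$ and justifies a report of infeasibility. The center of any ball of radius $\rho$ in $U$ is admissible in the certification step. This gives the bound on the distance.

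*ii)* Every grid point in $B_\rho(z)$ belongs to $P$. If $\|z-x\|<3\rho/4$, one of them is within $\rho/4$ of $x$, which is impossible. Otherwise, one of them is within $\rho/4$ of $z-\frac{3\rho}4u$, so $r\le\|z-x\|-\rho/2$. Finally, $\sigma\ge0$ because $B_{r/2}(a)\subseteq B_r(x)$.

*iii)* One has $\|y-z\|=\rho-\bar h/2$ and $\|y-a\|=r/2+\sigma-\bar h/2$. Let $o=z$ if $y'\in S$ and $o=a$ if $y'\in P$. Then $\|y'-o\|\ge\|y-o\|+\bar h/2$, which gives the first claim. The vector $y-o$ is parallel to $u$ and has length at least $\rho/4$. Squaring gives (3.1). ∎

## 4 Convergence analysis

The number of evaluations is first bounded by the size of the part of $\Gamma$ that nearly touches a nearly optimal margin. This size is then estimated in each setting.

### 4.1 Preliminaries

For each $y\in\Gamma$, fix a unit vector $\nu(y)$ such that $B_\rho(y+\rho\nu(y))\subseteq U$. For a unit vector $\nu$, write $w=O_\nu(h)$ when $\|w\|\lesssim\sqrt h$ and $|\nu\cdot w|\lesssim h$. This condition is unchanged if $\nu$ moves by $O(\sqrt h)$.

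**Definition 4.1** (Near contact). *For $0<h\le1/2$, an $h$-contact is a triple $(x,y,r)$ with $y\in\Gamma$, $r\in[1,2]$, $\operatorname{dist}(x,U)\ge r-h$ and $\|y-x\|\le r+h$. For given $r$ and $f$, let $Y_h$ be the set of points $y$ occurring in an $h$-contact $(x,y,r)$ with $f(x)\le f^*$. Let $\mathcal N(h)$ be the number of cubes of the grid $\sqrt h\,\mathbb Z^n$ that meet $Y_h$.*

**Lemma 4.2.** *For each cube $K$ of side $\sqrt h$, there are a point $y_K$ and a unit vector $\nu$ such that every $h$-contact $(x,y,r)$ with $y\in K$ satisfies*
$$
y=y_K+O_\nu(h),\qquad x=y_K-r\nu+O_\nu(h).
$$

*Proof.* Let $(x,y,r)$ and $(x',y',r')$ be two such triples. Set $\nu=\nu(y)$, $\nu'=\nu(y')$ and $\alpha=\|\nu-\nu'\|$. One has $\|y-x\|=r+O(h)$ and $\|y+\rho\nu-x\|\ge r+\rho-h$. Squaring gives $\nu\cdot(y-x)\ge r-O(h)$, hence $y-x=r\nu+O_\nu(h)$. Likewise, $y'-x'=r'\nu'+O_{\nu'}(h)$.

The vector $y'+\rho\nu'-x=r\nu+\rho\nu'+(y'-y)+O_\nu(h)$ also has length at least $r+\rho-h$. Since $\|r\nu+\rho\nu'\|^2=(r+\rho)^2-r\rho\alpha^2$ and $\|y'-y\|\lesssim\sqrt h$, squaring gives
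$$
\tfrac\rho4\alpha^2\le\nu\cdot(y'-y)+O(h+\alpha\sqrt h).
$$
Exchanging the triples gives the same bound with $-\nu\cdot(y'-y)$. Adding the two yields $\alpha\lesssim\sqrt h$, and then $|\nu\cdot(y'-y)|\lesssim h$. Any one triple may therefore define $y_K$ and $\nu$. ∎

**Lemma 4.3.** *The number of evaluations is $O\big(1+\sum_h\mathcal N(h)\big)$, where $h$ ranges over the powers of two in $(\epsilon,1/2]$.*

*Proof.* The initialization costs $O(1)$. So do the iterations with $\bar h\ge\rho/2$, since their points are bounded and $\rho/4$-separated.

Consider another iteration, with $\bar h\in(h/2,h]$. Then $\operatorname{dist}(a,P)=r/2+\sigma$, and $a\notin U$ by Property 3.1. Let $\hat y\in\Gamma$ be a point of $U$ nearest to $a$. As $\|\hat y-a\|\le r/2+h$, the triple $(x,\hat y,r)$ is an $h$-contact and $\hat y\in Y_h$. Moreover,
$$
\|\hat y-x-ru\|^2=2\big(\|\hat y-a\|^2-r^2/4\big)+r^2-\|\hat y-x\|^2\lesssim h.
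$$
Assign the iteration to a cube $K$ containing $\hat y$. Lemma 4.2 gives $\|u-\nu\|\lesssim\sqrt h$. Both are unit vectors, so $u=\nu+O_\nu(h)$. The evaluated point is therefore $y_K+O_\nu(h)$.

Stretch space by $1/h$ along $\nu$ and by $1/\sqrt h$ across it. The points assigned to $K$ then lie in a set of bounded diameter, and (3.1) bounds their mutual distances from below. Thus $O(1)$ iterations are assigned to $K$. ∎

### 4.2 A spherical margin

**Theorem 4.4.** *Under Assumptions 1.1 and 1.2, lens bisection is valid and uses $O(\epsilon^{-(n-1)/2})$ evaluations.*

*Proof.* For $y,y'\in\Gamma$, the point $y'$ is outside $B_\rho(y+\rho\nu(y))$, so $\nu(y)\cdot(y'-y)\le\|y'-y\|^2/(2\rho)$. Split $\Gamma$ into $O(1)$ pieces of diameter at most $\rho/2$, on each of which $\nu(y)$ is within $1/4$ of a fixed unit vector $e$. On such a piece, $|e\cdot(y'-y)|\le\|y'-y\|/2$, so the piece is a Lipschitz graph. Hence $\Gamma$ meets $O(h^{-(n-1)/2})$ cubes of side $\sqrt h$. Lemma 4.3 concludes. ∎

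**Theorem 4.5.** *Under Assumption 1.1, let $n\ge3$ and $f(x)=-v\cdot x$. Let $r$ and $v$ be independent and uniform on $[1,2]$ and on the unit sphere. Then the number of evaluations of lens bisection is bounded by a random variable of mean $O(\epsilon^{-(n-2)/2})$.*

*Proof.* Fix $h$ and a cube $K$. The vector $\nu$ of Lemma 4.2 does not depend on $r$ or $v$. Fix $v$ and set $\theta=\|v-\nu\|$. Suppose that $K$ meets $Y_h$ for two radii $r$ and $r+\Delta$, with respective centers $x$ and $x'$.

If $\Delta\ge h$, then $x'+(\Delta-h)v$ is feasible for the radius $r$. As $f(x)$ is at most the optimal value for that radius, $v\cdot(x-x')\ge\Delta-h$. On the other hand, Lemma 4.2 gives $x-x'=\Delta\nu+O_\nu(h)$, so
$$
v\cdot(x-x')=\Delta(1-\theta^2/2)+O(h+\theta\sqrt h).
$$
Hence $\Delta\lesssim\sqrt h/\theta$ when $\theta\ge\sqrt h$. This bound is trivial if $\theta<\sqrt h$ or $\Delta<h$.

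The event that $K$ meets $Y_h$ is the projection of a Borel set, so it is Lebesgue measurable. Its probability is $O(\sqrt h\,\mathbb E[1/\theta])$, and $\mathbb E[1/\theta]$ is finite for $n\ge3$. Summing over the cubes that meet $\Gamma$ gives $\mathbb E\,\mathcal N(h)\lesssim h^{-(n-2)/2}$. Lemma 4.3 concludes. ∎

### 4.3 An ellipsoidal margin: Result on the contacts

In this subsection, $U$ is only assumed to be closed with a bounded complement. The stationary points of all the problems (1.1) are parametrized by one Lipschitz map, to which (T2) is applied. This device is the one behind Mignot's theorem on monotone operators [16, Theorem 9.65].

Let $\mathcal V$ be the space of polynomials of degree at most two, with any inner product. Define $\delta_y\in\mathcal V$ by $\langle p,\delta_y\rangle=p(y)$. Let $\mathcal P$ be the cone of elements of $\mathcal V$ that are nonnegative on $\Gamma$. Its dual cone consists of the finite nonnegative combinations of the $\delta_y$, $y\in\Gamma$. Indeed, these combinations form a closed cone, because the $\delta_y$ form a compact set and $\langle1,\delta_y\rangle=1$. Write $\zeta=q-m$ as in (T1). For two points $\zeta,\zeta'$,
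$$
\langle q',m\rangle+\langle q,m'\rangle=-\langle q'-q,m'-m\rangle\le\|q'-q\|\,\|m'-m\|,\tag{4.1}
$$
and both terms on the left are nonnegative.

On the open set of $\zeta$ for which $q(y)=\|y-x\|_Q^2-s$ with $Q$ positive definite and $s>0$, define
$$
\Phi(\zeta)=\big(Q,\ s,\ \nabla f_0(x)+Q\langle y-x,m\rangle\big).
$$
The pairing is applied to each coordinate of $y\mapsto y-x$. The map $\Phi$ is locally Lipschitz between spaces of equal dimension. Call $\zeta$ *regular* if $\Pi$ is differentiable at $\zeta$ and $D\Phi(\zeta)$ is invertible.

For a regular $\zeta$, let $\mathcal D$ be the range of $D\Pi(\zeta)$ and let $Z$ be the zero set of $q$ on $\Gamma$. For $y_j\in Z$, set
$$
T_j=\{t\in\mathbb R^n:\nabla p(y_j)\cdot t=0\text{ for all }p\in\mathcal D\}.
$$

**Lemma 4.6.** *Let $\zeta$ be regular.*

*(i) $Z=\{y_1,\dots,y_k\}$ with $k\le n$. If $\sum_j(\alpha_j(y_j-x)+t_j)=0$ with $\alpha_j\in\mathbb R$ and $t_j\in T_j$, then all $\alpha_j$ and $t_j$ vanish.*

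*(ii) $m=\sum_j\lambda_j\delta_{y_j}$ with all $\lambda_j>0$.*

*(iii) If $y^i\in\Gamma$, $\tau_i\downarrow0$, $(y^i-y_j)/\tau_i\to t$ and $q(y^i)=o(\tau_i^2)$, then $t\in T_j$.*

*Proof.* *i)* For $y\in Z$, the nonnegative function $\zeta'\mapsto\Pi(\zeta')(y)$ vanishes at $\zeta$. Hence every $p\in\mathcal D$ vanishes on $Z$. The derivative of $q\mapsto(Q,s)$ has as kernel the space $\mathcal L$ of affine functions vanishing at $x$. By regularity, its restriction to $\mathcal D$ is onto. Thus $\mathcal V=\mathcal D+\mathcal L$.

Take finitely many distinct points $y_j\in Z$. The polynomials $p$ of any degree with $p(y_j)=0$ and $\nabla p(y_j)\perp T_j$ for all $j$ form an ideal $\mathcal I$ containing $\mathcal D$. Every polynomial of degree at most two lies in $\mathcal I+\mathcal L$. This space is therefore stable under multiplication by the coordinates, so it contains all polynomials.

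Given a relation as in the statement, the functional $p\mapsto\sum_j(\alpha_jp(y_j)+\nabla p(y_j)\cdot t_j)$ vanishes on $\mathcal I$ and on $\mathcal L$, hence on all polynomials. Values and gradients at distinct points can be interpolated freely, so all $\alpha_j$ and $t_j$ vanish. In particular, the $y_j-x$ are independent and $Z$ has at most $n$ points.

*ii)* Since $\langle q,m\rangle=0$, the representation holds with $\lambda_j\ge0$. As $\delta_{y_j}\perp\mathcal D$, symmetry gives $D\Pi(\zeta)\delta_{y_j}=0$. The dual component of $\zeta+\tau\delta_{y_j}$ is thus $m-\tau\delta_{y_j}+o(\tau)$. Pair it with $\ell^2\in\mathcal P$, where $\ell$ is affine, equal to $1$ at $y_j$ and to $0$ at the other contacts. This gives $\lambda_j-\tau+o(\tau)\ge0$, so $\lambda_j>0$.

*iii)* Let $p=D\Pi(\zeta)\xi$, let $\kappa\in\mathbb R$, and set $q_i=\Pi(\zeta+\kappa\tau_i\xi)=q+\kappa\tau_ip+o(\tau_i)$. By (4.1), $\lambda_jq_i(y_j)\le\kappa^2\tau_i^2\|\xi\|^2$. Consequently,
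$$
\begin{aligned}
0\le q_i(y^i)&=q(y^i)+q_i(y_j)+\big[(q_i-q)(y^i)-(q_i-q)(y_j)\big]\\
&\le\tau_i^2\big(\kappa^2\|\xi\|^2/\lambda_j+\kappa\nabla p(y_j)\cdot t+o(1)\big).
\end{aligned}
$$
Since $\kappa$ is arbitrary, $\nabla p(y_j)\cdot t=0$. ∎

It remains to exclude contacts that are flatter than quadratic. The idea is to find a nearby ellipsoid that avoids $\Gamma$, touches it at the same point with the same gradient, and is wider in the flat direction.

**Lemma 4.7.** *The set of regular $\zeta$ for which $q$ violates (N3) for every $\gamma>0$ is null.*

*Proof.* If (N3) fails, then for some contact, labeled $y_1$,
$$
q(y^l)=o(\|y^l-y_1\|^2)\quad\text{along a sequence }y^l\to y_1\text{ in }\Gamma\setminus\{y_1\}.\tag{4.2}
$$
Fix an integer $L$ and disjoint closed rational balls $A_1,\dots,A_k$. Consider the Borel set of regular $\zeta$ with $\|Q\|\le L$, exactly one contact $y_j$ in each $A_j$, and no other contact. On this set, $y_j$ is continuous by compactness, and $\lambda_j$ is continuous by Lemma 4.6(i). Let $E$ be the subset where (4.2) holds. It is Borel, since (4.2) says that for each integer $i\ge1$ some $y\in\Gamma\cap A_1$ satisfies $q(y)<\|y-y_1\|^2/i$. Countably many sets $E$ cover the set in the statement. Suppose that one of them has positive measure.

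*Step 1: derivatives along $E$.* Let $\zeta^i\to\zeta$ in $E$ and $\tau_i\downarrow0$. Suppose that the increments of $\zeta,y_j,\lambda_j$, divided by $\tau_i$, converge to $\dot\zeta,\dot y_j,\dot\lambda_j$. Those of $q$ and $m$ converge to $\dot q=D\Pi(\zeta)\dot\zeta$ and $\dot m=\dot q-\dot\zeta$, and
$$
\langle y-x,\dot m\rangle=\sum_j\big(\dot\lambda_j(y_j-x)+\lambda_j\dot y_j\big).\tag{4.3}
$$
If $\dot q=0$ or $\dot m=0$, then (4.1) gives $\sum_j\lambda_j^iq(y_j^i)=o(\tau_i^2)$, so $\dot y_j\in T_j$ by Lemma 4.6(iii). In particular, by (4.3) and Lemma 4.6(i),
$$
\dot m=0\ \Longrightarrow\ \dot y_j=0\text{ and }\dot\lambda_j=0\text{ for all }j.\tag{4.4}
$$
It follows that $(y_j,\lambda_j)_j$ is pointwise Lipschitz on $E$. Otherwise, take for $\tau_i$ the norm of its increment along a sequence with $\|\zeta^i-\zeta\|=o(\tau_i)$. A subsequence has $\dot\zeta=0$ and $(\dot y_j,\dot\lambda_j)_j\ne0$, contradicting (4.4).

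*Step 2: a coordinate for the first contact.* Let $g=\nabla q(y_1)$ and $F=(2L+1)y_1-g$. Since $q\ge0$ on $\Gamma$, one has $g\cdot(y-y_1)\ge-L\|y-y_1\|^2$ there. Adding this inequality for two points of $E$ gives $(F-F')\cdot(y_1-y_1')\ge\|y_1-y_1'\|^2$. Hence
$$
\|y_1-y_1'\|\le\|F-F'\|,\tag{4.5}
$$
and $F$ determines both $y_1$ and $g$.

By (T3), the maps $y_j,\lambda_j,F$ agree with $C^1$ maps on a set $E'\subseteq E$ of positive measure. At a density point $\zeta\in E'$, every direction $\dot\zeta$ arises as in Step 1 from a sequence in $E'$. There,
$$
\dot F=(2L+1)\dot y_1-2Q\dot y_1-\nabla\dot q(y_1).
$$
By (4.5), $DF$ has the same kernel, and thus the same rank, as the linear map
$$
\Psi:\dot\zeta\mapsto(\dot y_1,\nabla\dot q(y_1)).
$$

*Step 3: $DF$ is onto.* The second component of $\Psi$ has range $T_1^\perp$, by definition of $T_1$. For $t\in T_1$, let $w_t\in\mathcal V$ represent the functional $p\mapsto\nabla p(y_1)\cdot t$. Then $w_t\perp\mathcal D$, so the direction $\dot\zeta=-w_t$ gives $\dot q=0$ and $\dot m=w_t$. By Step 1, all $\dot y_j$ lie in $T_j$, and the left side of (4.3) equals $t$. Lemma 4.6(i) yields $\dot y_1=t/\lambda_1$. The range of $\Psi$ therefore contains $T_1\times\{0\}$, and its dimension is at least $n$. Thus $DF$ is onto.

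Near such a point, the level sets of the $C^1$ extension of $F$ can be straightened by a $C^1$ diffeomorphism. By the theorems of Fubini and Lebesgue, almost every point of $E'$ is also a density point of $E'$ within its own level set. Fix $\zeta$ with both density properties. Every $\dot\zeta\in\ker DF$ then arises from a sequence $\zeta^i\in E'$ with $F(\zeta^i)=F(\zeta)$.

*Step 4: widening the ellipsoid.* Along a subsequence of (4.2), the directions of $y^l-y_1$ converge to a unit vector $t$. By Lemma 4.6, $t\in T_1$ and $t\notin W=\operatorname{span}_j(y_j-x)$. Let $p(y)=\operatorname{dist}(y-x,W)^2$, an element of $\mathcal V$.

Both $p$ and $\nabla p$ vanish at every contact, so $\langle p,\dot m\rangle=0$ for every direction $\dot\zeta$. This means that $p$ is orthogonal to the range of $D\Pi(\zeta)-I$. By symmetry, $D\Pi(\zeta)p=p$. The direction $\dot\zeta=-p$ thus gives $\dot q=-p$ and $\dot m=0$. By (4.4), it lies in $\ker\Psi=\ker DF$.

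Take a corresponding sequence with $F(\zeta^i)=F(\zeta)$. The polynomials $q^i$ and $q$ have the same value and gradient at $y_1$, so
$$
q^i(y)=q(y)+(y-y_1)^\top(Q^i-Q)(y-y_1).
$$
Moreover, $t^\top(Q^i-Q)t/\tau_i\to-\operatorname{dist}(t,W)^2<0$. Fix a large $i$. By (4.2), $q^i(y^l)<0$ for large $l$, which contradicts $q^i\in\mathcal P$. ∎

**Theorem 4.8.** *Let $U$ be any closed set with bounded complement, and let $f_0\in C^2$. For Lebesgue-almost every $(Q,v)$, problem (1.1) is infeasible or has a nondegenerate solution.*

*Proof.* The optimal value $V(Q,v)$ is lower semicontinuous, hence Borel. Where finite, it is concave and Lipschitz in $v$. It is also monotone along each ray $\{Q/s:s>0\}$. Apply (T4), the almost everywhere differentiability of monotone functions, and Fubini's theorem. For almost every feasible pair $(Q,v)$, with a solution $x^*$, there is a constant $C$ such that
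$$
\begin{aligned}
V(Q,v+w)&\ge V(Q,v)-w\cdot x^*-C\|w\|^2&&\text{for all }w,\\
V(Q/s,v)&\ge V(Q,v)-C(1-s)&&\text{for }s\le1\text{ close to }1.
\end{aligned}
$$
For $x\in\hat\Omega$, the first inequality gives $f(x)-f(x^*)\ge w\cdot(x-x^*)-C\|w\|^2$. The choice $w=(x-x^*)/(2C)$ yields (N1).

By the second inequality, $x^*$ is a local minimizer of
$$
f(x)+C\max\Big\{0,\ \max_{y\in\Gamma}\big(1-\|y-x\|_Q^2\big)\Big\}.
$$
The first-order condition for a maximum of smooth functions gives $-\nabla f(x^*)=\sum_j\lambda_jQ(y_j-x^*)$ for finitely many contacts, with $\lambda_j\ge0$. Set $m=\sum_j\lambda_j\delta_{y_j}$, and let $q$ be as in subsection 2.1. By (T1), $\Phi(sq-m/s)=(sQ,s,v)$ for every $s>0$.

By (T2) and Lemma 4.7, the points that are not regular or violate (N3) have a null image under $\Phi$. By Fubini's theorem, for almost every $(Q,v)$, some $(sQ,s,v)$ lies outside this image. Then (N3) holds, and Lemma 4.6 gives (N2). ∎

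### 4.4 An ellipsoidal margin: Result on the evaluations

Let $X_h=\{x:f(x)\le f^*+h,\ \operatorname{dist}_Q(x,U)\ge1-h\}$.

**Lemma 4.9.** *Let $x^*$ be nondegenerate. For small $h$, every $x\in X_h$ satisfies*
$$
\|x-x^*\|\lesssim\sqrt h,\qquad|(x-x^*)^\top Q(y_j-x^*)|\lesssim h\quad\text{for all }j.
$$
*Moreover, every $y\in\Gamma$ with $\|y-x\|_Q\le1+h$ is within $O(\sqrt h)$ of a contact.*

*Proof.* The compact sets $X_h$ decrease to $\{x^*\}$. By (N2), there is a vector $d$ with $d^\top Q(y_j-x^*)=-1$ for all $j$. For $x$ near $x^*$, the derivative of $x\mapsto\|y-x\|_Q^2$ along $d$ is at least $1$ when $y$ is near $Z$, and $\|y-x\|_Q>1$ for the other $y\in\Gamma$. Hence $x+2hd\in\hat\Omega$ for $x\in X_h$ and small $h$. Condition (N1) gives the first bound, and then
$$
\|y-x\|_Q^2-1=q(y)-2(x-x^*)^\top Q(y-x^*)+O(h).\tag{4.6}
$$
Taking $y=y_j$ shows that $\alpha_j=(x-x^*)^\top Q(y_j-x^*)\le O(h)$. Also $\sum_j\lambda_j\alpha_j=-\nabla f(x^*)\cdot(x-x^*)\ge-O(h)$. As all $\lambda_j$ are positive, $|\alpha_j|\lesssim h$.

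If $Z=\emptyset$, no point $y$ as in the last claim exists for small $h$. Otherwise, let $y_j$ be the contact nearest to $y$. Then (N3) and (4.6) give $\|y-y_j\|^2\lesssim h+\sqrt h\,\|y-y_j\|$. ∎

**Theorem 4.10.** *Fix $U$ and $f_0$ satisfying Assumptions 1.1 and 1.2. For almost every $(Q,v)$, there is a constant $C$, depending on the instance, such that lens bisection uses at most $C\log(1/\epsilon)$ evaluations for all $\epsilon\le1/4$.*

*Proof.* Apply Theorem 4.8 and the change of variables of section 3. If the problem is infeasible, then $X_h$ and $Y_h$ are empty for small $h$, by compactness. Otherwise, Lemma 4.9 covers $Y_h$ by at most $n$ balls of radius $O(\sqrt h)$. In both cases $\mathcal N(h)$ is bounded, and Lemma 4.3 concludes. ∎

## 5 Lower bounds on analytical problems

An instance *requires* $N$ evaluations if every algorithm valid for $\mathcal U(\rho,R)$ makes at least $N$ evaluations on it in expectation. Throughout, $\epsilon$ is sufficiently small.

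### 5.1 Hidden balls

**Lemma 5.1.** *Let $U\in\mathcal U(\rho,R)$ define a feasible problem. Let $A_1,\dots,A_L$ be closed balls of radius $\rho$ such that the sets $A_i\setminus U$ are disjoint and $\operatorname{dist}_Q(x,A_i)<1-\epsilon$ for every $i$ and every $\epsilon$-solution $x$. Then $U$ requires $L/3$ evaluations.*

*Proof.* The set $U\cup A_i$ belongs to $\mathcal U(\rho,R)$, and no output is correct for both $U$ and $U\cup A_i$. Run the algorithm on both with the same random choices. With probability at least $1/3$ both runs succeed, and so they differ. The run on $U$ then evaluates a point of $A_i\setminus U$. Summing over $i$ concludes. ∎

**Lemma 5.2.** *Let $U\in\mathcal U(2\rho,R)$, and suppose that all $\epsilon$-solutions are within $O(\epsilon)$ of a feasible point $x^*$. If $\Gamma$ contains $L$ points with $q=O(\epsilon)$ whose mutual distances exceed a large enough multiple of $\sqrt\epsilon$, then $U$ requires $L/3$ evaluations.*

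*Proof.* For each such point $y$, choose a unit vector $\nu$ with $B_{2\rho}(y+2\rho\nu)\subseteq U$. Let $A$ be the closed ball of radius $\rho$ centered at $y+\rho\nu+C\epsilon(x^*-y)$. It contains $y+C\epsilon(x^*-y)$. For a large constant $C$, this point is at $Q$-distance less than $1-\epsilon$ from every $\epsilon$-solution.

If $y+w\in A\setminus U$, then $\|w\|^2\le2\rho\,\nu\cdot w+O(\epsilon)$ and $\|w\|^2\ge4\rho\,\nu\cdot w$. Hence $\|w\|\lesssim\sqrt\epsilon$. The sets $A\setminus U$ are therefore disjoint, and Lemma 5.1 applies. ∎

### 5.2 Tuning the radius

**Theorem 5.3.** *Let $\rho>0$, $R=9$, $r\in[1,2]$ and $Q=I/r^2$.*

*(i) The set $\mathbb R^n\setminus B_r(0)$ requires $\Omega(\epsilon^{-(n-1)/2})$ evaluations.*

*(ii) Let $n\ge3$ and write $y=(y',y_n)$. The complement of the cone $\{\|y'\|<y_n<6\}$ requires $\Omega(\epsilon^{-(n-2)/2})$ evaluations, for every such $r$ and every $f(x)=-v\cdot x$ with $-v_n>\|v'\|$.*

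*Proof.* Both sets are unions of closed half-spaces, so they belong to $\mathcal U(2\rho,R)$.

*i)* The $\epsilon$-solutions are within $r\epsilon$ of $x^*=0$, and $q$ vanishes on the whole sphere $\Gamma$. Lemma 5.2 applies.

*ii)* The point $x^*=(0,\sqrt2r)$ is feasible. If $\operatorname{dist}(x,U)\ge r(1-\epsilon)$, then $x_n-x_n^*\ge\|x'\|-3\epsilon$. Consequently,
$$
f(x)-f(x^*)\ge(|v_n|-\|v'\|)(x_n-x_n^*)-3\epsilon\|v'\|.
$$
With $\epsilon=0$, this shows that $x^*$ is optimal. With $\epsilon>0$, it places the $\epsilon$-solutions within $O(\epsilon)$ of $x^*$. The contacts form the $(n-2)$-dimensional sphere $\|y'\|=y_n=r/\sqrt2$, and Lemma 5.2 applies. ∎

Together with Theorem 4.5, this shows that a random radius and linear objective save exactly half a power of $\epsilon$ over the worst case.

### 5.3 Scaling the variables

In the next example, flat walls hold the ellipsoid in a position that encodes some of its semi-axes. A floor is then shaped so that, below each position, it has the curvature of the ellipsoid that comes to rest there.

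**Theorem 5.4.** *Let $n\ge5$, $k=\lfloor(n-3)/2\rfloor$ and $\Lambda\ge1$. There exist $\rho$, $R$, a set $U\in\mathcal U(\rho,R)$ and a nonempty open set of linear objectives with the following property. For each of these objectives and every diagonal $Q$ with entries in $[\Lambda^{-2},\Lambda^2]$, the set $U$ requires $\Omega(\epsilon^{-k/4})$ evaluations.*

*Proof.* *Construction.* Let $d=n-k-1\ge k+2$ and write $y=(t,w,z)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$. Choose independent linear forms $\ell_1,\dots,\ell_d$ on $\mathbb R^d$ with all coefficients $\pm1$, for instance $\ell_1=\sum_jw_j$ and $\ell_i=\ell_1-2w_i$ for $i\ge2$.

Denote the semi-axes of the margin by $a_1,\dots,a_k$ along $t$, by $b_1,\dots,b_d$ along $w$, and by $c$ along $z$. All lie in $[1/\Lambda,\Lambda]$. Let $\beta=\|b\|$, and define $x^*=(0,w^*,c)$ by
$$
\ell_i(w^*)=\begin{cases}\sqrt{a_i^2+\beta^2}&\text{if }i\le k,\\ c+\sqrt{c^2+\beta^2}&\text{if }i=k+1,\\ \beta&\text{if }i\ge k+2.\end{cases}\tag{5.1}
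$$
For $i\le k$, these equations give
$$
\frac c{a_i^2}=\frac{\ell_{k+1}^2-\ell_d^2}{2\ell_{k+1}(\ell_i^2-\ell_d^2)}(w^*).
$$
The rational function on the right does not depend on $Q$, and it is smooth near the compact set of all possible $w^*$. Multiplying it by a cutoff gives a smooth, compactly supported function $\kappa_i$ such that $\kappa_i(w^*)=c/a_i^2$ for every admissible $Q$. For a constant $C_1$ to be chosen, set
$$
\varphi(t,w)=\tfrac12\sum_{i\le k}\kappa_i(w)t_i^2-C_1\|t\|^4.
$$
Choose $R$ so that $B_R(0)$ contains all the closed ellipsoids $\{q\le0\}$. Let $U$ be the complement of the set of $y\in B_R(0)$ satisfying
$$
\ell_i(w)>|t_i|\ \ (i\le k),\quad\ell_{k+1}(w)>z,\quad\ell_i(w)>0\ \ (i\ge k+2),\quad z>\varphi(t,w).\tag{5.2}
$$
The set $U$ is a union of half-spaces and of the subgraph of $\varphi$. Since the Hessian of $\varphi$ is bounded on bounded sets, $U\in\mathcal U(2\rho,R)$ for a small $\rho$.

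*Feasibility of $x^*$.* The forms $\ell_i(w)\pm t_i$, $\ell_{k+1}(w)-z$ and $\ell_i(w)$ have dual $Q$-norms $\sqrt{a_i^2+\beta^2}$, $\sqrt{c^2+\beta^2}$ and $\beta$. By (5.1), the open ellipsoid $\{q<0\}$ satisfies the linear inequalities of (5.2).

On this ellipsoid, set $\Sigma=\sum_it_i^2/a_i^2+\sum_j(w_j-w_j^*)^2/b_j^2$. Then $z>c(1-\sqrt{1-\Sigma})\ge c\Sigma/2$. If $L$ is a common Lipschitz constant of the $\kappa_i$, it follows that
$$
z-\varphi(t,w)>\frac{\|w-w^*\|^2}{2\Lambda^3}-\frac L2\|w-w^*\|\,\|t\|^2+C_1\|t\|^4.
$$
The right side is nonnegative for $C_1=L^2\Lambda^3/8$. Thus $x^*\in\hat\Omega$.

*Optimality of $x^*$.* Let $x=(t,w^*+\omega,c+\chi)$ satisfy $\operatorname{dist}_Q(x,U)\ge1-\epsilon$, with $0\le\epsilon\le1/4$. The half-spaces in $U$ show that
$$
g_i=\ell_i(\omega)-|t_i|\ \ (i\le k),\qquad g_{k+1}=\ell_{k+1}(\omega)-\chi,\qquad g_i=\ell_i(\omega)\ \ (i\ge k+2)
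$$
are all at least $-O(\epsilon)$.

Write $z=c+\chi$. The point $(0,w^*+\omega,\min(z,0))$ belongs to $U$, so $\Lambda\|t\|_1+\max(z,0)/c\ge1-\epsilon$. If $z\ge0$, then $\chi\ge-\Lambda\epsilon-\Lambda^2\|t\|_1$. If $z<0$, then $\Lambda\|t\|_1\ge3/4$ and $\chi\ge-R-\Lambda$. With $C_2=2\Lambda(R+\Lambda)$, both cases give
$$
g_0:=\chi+C_2\|t\|_1\ge-O(\epsilon).
$$
The linear objective $\bar f(t,w,z)=\sum_{i=1}^d\ell_i(w)-z+z/(2C_2)$ satisfies
$$
\bar f(x)-\bar f(x^*)=\sum_{i=1}^dg_i+\frac{g_0}{2C_2}+\frac{\|t\|_1}2.
$$
Now $\|x-x^*\|\lesssim\|t\|_1+\sum_{i=0}^d|g_i|$ and $|g_i|\le g_i+O(\epsilon)$. Hence
$$
\bar f(x)-\bar f(x^*)\ge\gamma\|x-x^*\|-O(\epsilon),
$$
with $\gamma>0$ independent of $Q$. The same holds, with $\gamma/2$, for every linear objective whose gradient is within $\gamma/2$ of $\nabla\bar f$. For these objectives, $x^*$ is optimal and all $\epsilon$-solutions are within $O(\epsilon)$ of it.

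*Near contacts.* The linear inequalities of (5.2) are strict at $(0,w^*,0)$. For small $t$, the point $y(t)=(t,w^*,\varphi(t,w^*))$ therefore lies on $\Gamma$. Since $\kappa_i(w^*)=c/a_i^2$, the quadratic terms cancel:
$$
q(y(t))=\frac{2C_1}c\|t\|^4+\frac{\varphi(t,w^*)^2}{c^2}=O(\|t\|^4).
$$
The ball $\|t\|\le\epsilon^{1/4}$ of $\mathbb R^k$ contains $\Omega(\epsilon^{-k/4})$ points separated by any fixed multiple of $\sqrt\epsilon$. Lemma 5.2 concludes. ∎

### 5.4 General changes of variables

By Theorem 4.8, the nondegeneracy assumed below holds for almost every feasible $(Q,v)$.

**Theorem 5.5.** *Under Assumption 1.2, let $U\in\mathcal U(2\rho,R)$, and suppose that (1.1) has a nondegenerate solution with at least one contact. Then $U$ requires $\Omega(\log(1/\epsilon))$ evaluations.*

*Proof.* Let $\nu_1$ be the outer unit normal of the ellipsoid $\{q\le0\}$ at the contact $y_1$. A ball of radius $2\rho$ in $U$ through $y_1$ is tangent to the ellipsoid, so $B_{2\rho}(y_1+2\rho\nu_1)\subseteq U$.

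For small $s>0$, choose $e$ with $q(e)=0$ and $\|e-y_1\|=s$, and let $\nu$ be the outer unit normal at $e$. Then $\|\nu-\nu_1\|\lesssim s$, and $\nu\cdot(y_1-e)\le-2\kappa s^2$ for a constant $\kappa>0$ depending on $Q$. Set $e'=e-\kappa s^2\nu$, and let $A_s$ be the closed ball of radius $\rho$ centered at $e'+\rho\nu$.

For $y\in A_s\setminus U$ and $\omega=\|y-y_1\|$,
$$
\frac{\|y-e'\|^2}{2\rho}\le\nu\cdot(y-e')\le\nu\cdot(y-y_1)-\kappa s^2\le\frac{\omega^2}{4\rho}+O(s\omega)-\kappa s^2.
$$
The left side is nonnegative, so $\omega\gtrsim s$. Since $\|y-e'\|\ge\omega-2s$, also $\omega\lesssim s$. The sets $A_s\setminus U$ are thus disjoint when $s$ runs through a geometric sequence with a small enough ratio.

Finally, $q(e')\le-\gamma s^2$ for some $\gamma>0$. By Lemma 4.9 and (4.6), every $\epsilon$-solution $x$ satisfies
$$
\|e'-x\|_Q^2-1\le-\gamma s^2+O(\epsilon+s\sqrt\epsilon).
$$
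The right side is below $-2\epsilon$ once $s$ exceeds a constant multiple of $\sqrt\epsilon$. This leaves $\Omega(\log(1/\epsilon))$ balls, and Lemma 5.1 applies. ∎

## 6 Discussion

In the model studied, the asymptotic guarantees of [2] can be replaced by a finite certificate of $\epsilon$-safety and global $\epsilon$-optimality. Its cost depends on the family of margins. On the sets of section 5, tuning the radius or scaling the variables leaves a power of $1/\epsilon$ that grows linearly with the dimension, whatever the revealing mechanism. Almost every general linear change of variables, together with a generic linear term in the objective, reduces the cost to a logarithm. The off-diagonal entries of $Q$ enter the proof through the identity $\mathcal V=\mathcal D+\mathcal L$ and through the polynomial used in Step 4 of Lemma 4.7.

These results have limitations. Theorem 4.10 concerns the problem with the chosen $Q$ and $v$, so it does not solve a prescribed degenerate problem to arbitrary accuracy. Its constant is not quantified. The auxiliary problems of the algorithm are nonconvex, and their arithmetic cost is not counted. Blackbox objectives, active bound constraints and steep continuous variations, all allowed in [2], are not covered.

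Two questions remain open. The exact exponent for diagonal scalings is only located between $\lfloor(n-3)/2\rfloor/4$ and $(n-1)/2$. A tail bound on the constant of Theorem 4.10 would indicate how large a perturbation of the margin is needed for a given evaluation budget.
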